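# Near-Optimal MaxFS for Arbitrary Matrices with Randomly Reversed Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take any feasible system of $m$ strict linear inequalities in $n$ variables with integer coefficients, and reverse each inequality independently with the same probability $\eta\le 1/2$. We give a randomized polynomial-time algorithm that, with probability at least $1-1/m$, violates at most $\nu^*+O(\sqrt{\nu^*n}\log^2m+n\log^4m)$ inequalities, where $\nu^*$ is the minimum possible. The bound involves no margin or condition number, and $\eta$ need not be known. For homogeneous systems with $\eta=1/2$, we also determine the expected excess of the optimum over $m/2$ up to a constant factor, for every matrix, and attain a constant fraction of it in polynomial time.

## 1 Introduction

The subject of this paper is the maximum feasible subsystem problem, MaxFS:

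> Among $m$ linear inequalities in $n$ variables that have no common solution, satisfy as many as possible with a single point.

We write $m^*$ for the optimum and $\nu^*=m-m^*$ for the least number of violated inequalities.

Amaldi, Belotti and Hauser [1] obtain very good solutions to large, badly scaled instances with randomized thermal relaxation methods. Their guarantee of finite termination, however, needs logarithmic cooling and epochs whose length is exponential in $n$ and grows with a condition number. Little more can be expected on all inputs. Improving on the trivial factor 2 for $m^*$ is NP-hard [16, 20]. The number $\nu^*$ can be approximated within $n+1$ [2], but within no constant unless P = NP [3]. We therefore ask what can be done when the coefficients are arbitrary and only the errors that cause infeasibility are random.

**The model.** Let $A^\circ\in\mathbb Z^{m\times n}$ with $m\ge2$, and let $G$ be an integer matrix with $n$ columns and possibly no rows. Suppose that $A^\circ\mathbf x>\mathbf 0$, $G\mathbf x>\mathbf 0$ has a solution $\mathbf x^\circ$. Each row of $A^\circ$ is multiplied by $-1$ with probability $\eta\in[0,1/2]$, independently. The input consists of the resulting system and the mandatory constraints $G\mathbf x>\mathbf 0$. Homogenization puts systems $A\mathbf x>\mathbf b$, with or without strict bounds on the variables, in this form.

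In this model we find in polynomial time, with probability at least $1-1/m$, a point that violates at most

$$\nu^*+O\big(\sqrt{\nu^*n}\,\log^2m+n\log^4m\big)\tag{1.1}$$

inequalities. This is a $(1+\varepsilon)$-approximation of $\nu^*$ once $\nu^*\ge C\varepsilon^{-2}n\log^4m$, for $0<\varepsilon\le 1$. The feasible subsystem has size $(1-o(1))m^*$ once $m/(n\log^4m)\to\infty$. The size of the coefficients affects only the running time.

The closest earlier work concerns learning halfspaces with random classification noise. Polynomial-time algorithms are due to Blum, Frieze, Kannan and Vempala [5] and to Cohen [9], whose algorithm returns a halfspace; see also [8, 14]. Diakonikolas, Kane and Tzamos [12] made the number of examples independent of their bit length. When a margin is assumed, sharper bounds in terms of that margin are known [7, 13]. Without a margin, all the polynomial-time guarantees we know of need a number of examples that is at least quadratic in $n$. Bound (1.1) reduces this to nearly linear, which is optimal in $n$ up to logarithms. Statistical query lower bounds [11] suggest that, for constant $\eta$, efficient algorithms cannot avoid an error growing like $\sqrt m$. For Gaussian matrices, precise asymptotics of message-passing algorithms are available [26], but they rely on the randomness of the matrix.

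Our algorithm uses the main ingredients of [1], namely relaxation steps, a temperature and a ratchet, for a different purpose. It relaxes an estimate of the correct orientations, and the temperature prevents that estimate from fitting the individual errors.

Several tools come from elsewhere. Our cutting planes adapt the inverse-margin reweighted gradients of [7, 13]. The thermal rule is the exponential mechanism [25], combined with multiplicative updates as in [21]. That such randomization limits overfitting is the theme of [15]. We use the posterior-mean argument of [22] and charge rows individually as in [23]. The main new step is Lemma 4, which shows that tests with very little influence on any single row suffice, for every matrix.

Section 2 describes the method and Section 3 proves (1.1). Section 4 derives the consequence for learning and treats the case $\eta=1/2$.

## 2 A thermal relaxation method for the orientations

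Write the input as $y_k\,\mathbf a_k\cdot\mathbf x>0$ for $k=1,\dots,m$, where $y_k\in\{\pm1\}$ and the first nonzero entry of $\mathbf a_k$ is positive. The matrix $A$ with rows $\mathbf a_k$ is then not random.

Call $\mathbf x$ *admissible* if $G\mathbf x>\mathbf 0$ and no $\mathbf a_k\cdot\mathbf x$ vanishes. For such a point, let $\mathbf s(\mathbf x)$ be the sign vector of $A\mathbf x$ and $\nu(\mathbf x)$ the number of violated inequalities. By perturbation, $\nu^*$ is attained at an admissible point. With $\mathbf s^\circ=\mathbf s(\mathbf x^\circ)$ and $\mu=1-2\eta$, the $y_k$ are independent and $\mathbb E\,\mathbf y=\mu\mathbf s^\circ$. We put $\ell=\lceil\ln m\rceil$.

The method maintains an estimate $\mathbf h\in\mathbb R^m$ of $\mu\mathbf s^\circ$ and has three components.

**The tests.** A deterministic subroutine $\mathrm{TESTS}(\mathbf h,\mathbf f,\beta,\sigma)$ reads $A$ and $G$, but not $\mathbf y$. It receives numbers $\beta,\sigma\in(0,1]$ and a price $f_k\ge1/m$ for each row. It returns an admissible point and a nonempty list $\mathcal Q$ of at most $2(n+1)(m+n)$ vectors $\mathbf q\in\mathbb Q^m$ satisfying

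$$\|\mathbf q\|_\infty\le\sigma,\qquad \sum_k f_kq_k^2\le\sigma,\qquad q_k=0\ \text{ if } f_k>\beta.\tag{2.1}$$

Roughly speaking, either the point is good or some test in $\mathcal Q$ exposes an error in $\mathbf h$. Lemma 4 gives the construction and the precise guarantee.

**The thermal selection rule.** At temperature $t$, a member $\mathbf q$ of a list is drawn with probability proportional to

$$\exp\big(\mathbf q\cdot(\mathbf y-\mathbf h)/t\big).\tag{2.2}$$

A run of the algorithm has no other access to $\mathbf y$.

**The relaxation step.** The estimate is corrected multiplicatively along the selected test. A surcharge $d_k$ is also raised on the rows that the test involves. By (2.1), later tests put less weight on those rows and eventually avoid them.

**Algorithm 1.** The parameters are $\beta\in\{1/m,2/m,\dots,1\}$ and an integer $\Delta_*$ with $n\ell/c\le\Delta_*\le m$, where $c=10^{-3}$. Put

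$$t=\frac1{100\ell},\qquad T=\frac{20n\ell^3}{c^2},\qquad\gamma=\frac{\Delta_*}{4m}.$$

Initialize the ratchet vector $\mathbf z$ to an admissible point $\mathbf z_0$ computed from $A$ and $G$ alone. Let $J$ be the least integer with $2^J\Delta_*\ge4m$. For $\Delta=2^J\Delta_*,\,2^{J-1}\Delta_*,\dots,\Delta_*$, perform the following *stage*.

i) Set $\mathbf s=\mathbf s(\mathbf z)$, $\sigma=n\ell/(c\Delta)$ and $\alpha=c/(4\ell\sigma)$. For all $k$, set $p_k=\Delta/m$ and $d_k=c\Delta/m$.

ii) In each round $i=1,\dots,T$, put
$$h_k=s_k(\beta+\gamma-p_k),\qquad f_k=\frac c\ell\,p_k+d_k.$$
Obtain $(\mathbf x_i,\mathcal Q)$ from $\mathrm{TESTS}(\mathbf h,\mathbf f,\beta,\sigma)$, draw $\mathbf q\in\mathcal Q$ by (2.2), and update
$$p_k\leftarrow p_k\exp(-\alpha s_kq_k),\qquad d_k\leftarrow d_k\exp(\alpha^2q_k^2).$$

iii) Draw one of $\sigma\mathbf s(\mathbf x_1),\dots,\sigma\mathbf s(\mathbf x_T)$ by (2.2) with $\mathbf h=\mathbf 0$, and let $\mathbf z$ be the corresponding point.

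After the last stage, return $\mathbf z$.

The *complete method* runs Algorithm 1 separately for each of the at most $m^2$ parameter pairs. Its output $\hat{\mathbf x}$ minimizes $\nu$ among $\mathbf z_0$ and the returned points.

## 3 Probabilistic approximation guarantees

The difficulty in the analysis is that the tests depend on earlier uses of $\mathbf y$, so they may be correlated with the errors. We deal with this through the conditional expectation $\mathbf v$ of $\mathbf y$ given all the selections of a run. We show that the run behaves as though its input had been $\mathbf v$. We also show that *every* coordinate of $\mathbf v$ is close to that of $\mu\mathbf s^\circ$. So $\mathbf v$ has no reversed signs, and the rest of the argument is deterministic.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every instance of the model of Section 1 and every $\eta\in[0,1/2]$, the complete method runs in time polynomial in the input length, and with probability at least $1-1/m$,*

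$$\nu(\hat{\mathbf x})\le\nu^*+C\big(\sqrt{\nu^*n}\,\ell^2+n\ell^4\big).$$

*The probability is over the reversals and the choices of the method.*

The proof rests on four lemmas. The first combines optimal experimental design [24] with the reweighting of high-leverage rows in [10].

**Lemma 3.** *Let $S\subseteq\{1,\dots,m\}$. Given rational $\beta,\sigma\in(0,1]$, and rational $\mathbf r_k\in\mathbb Q^n$ and $f_k\in[1/m,\beta]$ for $k\in S$, one can compute in polynomial time rational $\delta_k\in[f_k,\beta]$ and $w_k\in(0,1]$ such that, with $M=I+\sum_{k\in S}\delta_kw_k^2\mathbf r_k\mathbf r_k^{\mathsf T}$,*

*i) $w_k^2\,\mathbf r_k^{\mathsf T}M^{-1}\mathbf r_k\le\sigma$ for all $k\in S$;*

*ii) $w_k=1$ unless $\delta_k=\beta$;*

*iii) $\sum_{k\in S}\delta_k\le4\sum_{k\in S}f_k+3n\ell/\sigma$.*

*Proof.* Let $\Gamma=\{\beta4^{-i}:i=0,1,\dots\}$. For $\omega\in\Gamma^S$ put

$$\lambda_k(\omega)=\mathbf r_k^{\mathsf T}\Big(I+\sum_j\omega_j\mathbf r_j\mathbf r_j^{\mathsf T}\Big)^{-1}\mathbf r_k.$$

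Each $\lambda_k$ is nonincreasing in $\omega$, and taking a trace gives $\sum_k\omega_k\lambda_k(\omega)\le n$. Call $\omega$ *light* if $\omega_k\lambda_k(\omega)\le\beta\sigma$ for all $k$.

Given $\delta\in\Gamma^S$, start from $\omega=\delta$ and divide $\omega_k$ by 4 whenever $\omega_k\lambda_k(\omega)>\beta\sigma$. Since $\lambda_k\le\|\mathbf r_k\|^2$, this ends after polynomially many steps at a light vector $\omega(\delta)$.

Throughout this process $\omega$ dominates every light $\omega'\le\delta$. Indeed, if $\omega\ge\omega'$ and $\omega_k=\omega_k'$, then $\omega_k\lambda_k(\omega)\le\beta\sigma$, so coordinate $k$ is not divided. Hence $\omega(\delta)$ is nondecreasing in $\delta$. Because the $\lambda_k$ only increase during the process, at its end we also have

$$\omega_k<\delta_k\quad\Longrightarrow\quad\omega_k\lambda_k(\omega)>\beta\sigma/4.\tag{3.1}$$

Now obtain $\delta$ by rounding each $f_k$ up to $\Gamma$. Call $k$ *active* if $\delta_k<\beta$ and $\lambda_k(\omega(\delta))>\sigma$. Multiply all active $\delta_k$ by 4, recompute $\omega(\delta)$, and repeat until no index is active. By monotonicity an inactive index stays inactive, so there are at most $\log_4m\le\ell$ repetitions.

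An active index has $\omega_k\lambda_k\ge\delta_k\sigma$, by definition if $\omega_k=\delta_k$ and by (3.1) otherwise. The active $\delta_k$ therefore sum to at most $n/\sigma$ in each repetition, which proves iii).

Finally put $w_k=\sqrt{\omega_k/\delta_k}$, a power of $1/2$. If $\delta_k=\beta$, then i) holds by lightness. If $\delta_k<\beta$, then $\lambda_k\le\sigma$, which gives i). In that case $\omega_k\lambda_k\le\beta\sigma/4$ as well, so (3.1) gives ii). $\square$

The second lemma constructs the subroutine. Its guarantee holds simultaneously for all $\mathbf v$, which will let us choose $\mathbf v$ after the run is over.

**Lemma 4.** *For rational inputs, $\mathrm{TESTS}$ can be implemented in deterministic polynomial time so that its output $(\mathbf x,\mathcal Q)$ satisfies (2.1) and the following. If $\mathbf v\in\mathbb R^m$ obeys*

$$\beta\le s_k^\circ v_k\le2\beta\ \text{ for all }k,\qquad \mathbf q\cdot(\mathbf v-\mathbf h)\le1\ \text{ for all }\mathbf q\in\mathcal Q,\tag{3.2}$$

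*then*

$$\mathbf s(\mathbf x)\cdot\mathbf v\ge\beta m-23\Big(\sum_kf_k+\frac{n\ell}\sigma\Big).$$

*Proof.* Let $S=\{k:f_k\le\beta\}$.

*The cut at a point.* For an admissible rational $\mathbf x$, apply Lemma 3 to the vectors $\mathbf r_k=\mathbf a_k/|\mathbf a_k\cdot\mathbf x|$, $k\in S$. Put $w_k=\delta_k=0$ for $k\notin S$, and define

$$\mathbf g=\sum_kw_k\big(h_k-(\beta-\delta_k)s_k(\mathbf x)\big)\mathbf r_k.$$

The *cut at* $\mathbf x$ is the halfspace $\{\mathbf u:\mathbf g\cdot\mathbf u\ge-n/\sigma\}$.

Define a linear map $\mathbf q:\mathbb R^n\to\mathbb R^m$ by $q_j(\mathbf u)=w_j\mathbf r_j^{\mathsf T}M^{-1}\mathbf u$. The *tests of the cut* are the vectors $\pm\mathbf q(\mathbf u)$, where $\mathbf u$ ranges over the $w_k\mathbf r_k$ and the scaled coordinate vectors $\sigma\mathbf e_1,\dots,\sigma\mathbf e_n$. Each such $\mathbf u$ has $\mathbf u^{\mathsf T}M^{-1}\mathbf u\le\sigma$. The Cauchy–Schwarz inequality gives $|q_j(\mathbf u)|\le\sigma$, and

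$$\sum_jf_jq_j(\mathbf u)^2\le\mathbf u^{\mathsf T}M^{-1}(M-I)M^{-1}\mathbf u\le\sigma.$$

So these tests satisfy (2.1).

Suppose that $s_k^\circ v_k\ge\beta$ for all $k$, and that every test of the cut has $\mathbf q\cdot(\mathbf v-\mathbf h)\le1$. We claim that the cut contains every admissible $\mathbf u\in[-1,1]^n$ with $\mathbf s(\mathbf u)=\mathbf s^\circ$. From

$$M\mathbf u=\sum_i\frac{u_i}\sigma\,(\sigma\mathbf e_i)+\sum_k\delta_kw_k(\mathbf r_k\cdot\mathbf u)\,(w_k\mathbf r_k)$$

we obtain

$$\sum_kw_k(v_k-h_k)\,\mathbf r_k\cdot\mathbf u=\mathbf q(M\mathbf u)\cdot(\mathbf v-\mathbf h)\le\frac n\sigma+\sum_k\delta_kw_k|\mathbf r_k\cdot\mathbf u|.$$

On the other hand, $\mathbf r_k\cdot\mathbf u$ has sign $s_k^\circ$ and $\beta-\delta_k\ge0$, so

$$\sum_kw_k\big(v_k-(\beta-\delta_k)s_k(\mathbf x)\big)\,\mathbf r_k\cdot\mathbf u\ge\sum_k\delta_kw_k|\mathbf r_k\cdot\mathbf u|.$$

Subtracting gives $\mathbf g\cdot\mathbf u\ge-n/\sigma$, as claimed.

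*The search.* The usual determinant bounds give a rational $\zeta>0$ of polynomial length, depending only on $A$ and $G$, with the following property. Every sign vector of an admissible point is realized on a whole cube of admissible points, of side $2\zeta$, inside $[-1,1]^n$.

We use the ellipsoid method in the following form [19, Theorem 3.2.1 and its proof]. It proposes rational points and a positive tolerance, all of polynomial length. Suppose each proposal is answered by a closed halfspace that misses some point within the tolerance of the proposal. Then, after polynomially many steps, the intersection of $[-1,1]^n$ with these halfspaces has volume below $(2\zeta)^n$.

Move each proposal, within the tolerance, to a rational point $\mathbf x$ lying on no hyperplane of $A$ or $G$. If $\mathbf x$ violates a row of $G$, answer with the corresponding closed halfspace. Otherwise compute the cut at $\mathbf x$. Stop if it contains $\mathbf x$, and answer with it if it does not.

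*Case 1: the search does not stop.* Let $U$ be the polytope of centers of the axis-parallel cubes of side $2\zeta$ that lie in $\{\mathbf u\in[-1,1]^n:G\mathbf u\ge\mathbf 0\}$. Containment of such a cube in a cut is one linear inequality in its center. By the volume bound, these inequalities have no common solution in $U$.

Using linear programming, discard cuts one at a time as long as this remains true. By Helly's theorem at most $n+1$ cuts survive. Return all their tests and any admissible point.

No $\mathbf v$ satisfies (3.2) in this case. Otherwise, by the claim, a cube realizing $\mathbf s^\circ$ would lie in every surviving cut.

*Case 2: the search stops at $\mathbf x$.* Write $F=\sum_kf_k$, $D=\sum_k\delta_k$ and $R=D+n/\sigma$. Return $\mathbf x$ and the single test $q_k=-w_ks_k(\mathbf x)/R$. It satisfies (2.1), because $1/R\le\sigma$ and $\sum_kf_kq_k^2\le D/R^2$.

Since $\mathbf r_k\cdot\mathbf x=s_k(\mathbf x)$, the stopping condition gives $\sum_kw_k(h_ks_k(\mathbf x)-\beta)\ge-R$. Under (3.2) it follows that

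$$\sum_kw_k\big(v_ks_k(\mathbf x)-\beta\big)\ge-2R.$$

Each bracket is at least $-3\beta$. An index with $w_k<1$ has $f_k>\beta$ or $\delta_k=\beta$, so there are at most $(F+D)/\beta$ such indices. By Lemma 3 iii),

$$\mathbf s(\mathbf x)\cdot\mathbf v-\beta m\ge-2R-3(F+D)\ge-23F-17n\ell/\sigma.\qquad\square$$

Call a selection of $\mathbf q$ by (2.2) *accurate for* $\mathbf v$ if $(\mathbf q'-\mathbf q)\cdot(\mathbf v-\mathbf h)\le1/3$ for every $\mathbf q'$ in the list. The third lemma shows that accurate selections halve an error bound in every stage.

**Lemma 5.** *Let $\gamma\le\beta$, and let $\mathbf v$ satisfy $\beta\le s_k^\circ v_k\le\beta+\gamma$ for all $k$. If every selection in a run of Algorithm 1 is accurate for $\mathbf v$, then the sign vector of the returned point differs from $\mathbf s^\circ$ in at most $\Delta_*/(4\beta)$ places.*

*Proof.* Define

$$\operatorname{def}(\mathbf x)=\sum_k\big(\beta+\gamma-s_k(\mathbf x)v_k\big).$$

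Each term lies in $[0,4]$, and is at least $2\beta$ when $s_k(\mathbf x)\ne s_k^\circ$. Initially $\operatorname{def}(\mathbf z)\le4m$. It therefore suffices to show that a stage starting with $\operatorname{def}(\mathbf z)\le\Delta$ ends with $\operatorname{def}(\mathbf z)\le\Delta/2$.

Put $p_k^*=\beta+\gamma-s_kv_k$. Then $\sum_kp_k^*\le\Delta$ and $v_k-h_k=s_k(p_k-p_k^*)$. Consider the relative entropy

$$\Phi(\mathbf p)=\sum_k\Big(p_k^*\ln\frac{p_k^*}{p_k}-p_k^*+p_k\Big)\ge0.$$

At the start of the stage $\Phi\le\Delta\ell$, because $\ln(4m/\Delta)\le\ell-1$.

Call a round *successful* if $\mathbf q\cdot(\mathbf v-\mathbf h)\le1$ for all its tests. In any other round, the selected test has $\mathbf q\cdot(\mathbf v-\mathbf h)\ge1/2$. We have $|\alpha q_k|\le1$, and (2.1) gives $\sum_kp_kq_k^2\le\ell\sigma/c$. So in such a round $\Phi$ changes by at most

$$-\alpha\,\mathbf q\cdot(\mathbf v-\mathbf h)+\alpha^2\sum_kp_kq_k^2\le-\frac\alpha2+\frac{\alpha^2\ell\sigma}c=-\frac\alpha4.$$

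Since $T\alpha/4=\frac54\Delta\ell$, some round is successful. Let $i$ be the first one, so that $\Phi\le\Delta\ell$ at its start.

We next bound the prices in round $i$. The inequality $\Phi(\mathbf p/2)\ge0$ gives

$$\sum_kp_k\le2\Phi(\mathbf p)+2\ln2\sum_kp_k^*\le4\Delta\ell.$$

Each round raises $\sum_kd_k$ by at most $2\alpha^2\sum_kd_kq_k^2\le2\alpha^2\sigma$, so

$$\sum_kd_k\le c\Delta+2T\alpha^2\sigma=3.5\,c\Delta.$$

Hence $\sum_kf_k+n\ell/\sigma\le8.5\,c\Delta$. By Lemma 4,

$$\operatorname{def}(\mathbf x_i)\le\gamma m+196\,c\Delta\le\frac\Delta4+\frac\Delta5.$$

The accurate selection in step iii) loses at most a further $1/\sigma\le c\Delta$. The total is below $\Delta/2$. $\square$

The last lemma supplies $\mathbf v$, and it is here that the temperature matters. Put $C_1=10^{11}$.

**Lemma 6.** *Suppose $C_1n\ell^4\le\Delta_*\le m$, and let $\rho=C_1n\ell^4/\Delta_*$. Let $\mathcal T$ record the list positions selected in a run of Algorithm 1, and let $\mathbf v=\mathbb E[\mathbf y\mid\mathcal T]$. With probability at least $1-m^{-2}$, all selections are accurate for $\mathbf v$ and*

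$$|s_k^\circ v_k-\mu|\le4\rho\eta+2m^{-3}\qquad\text{for all }k.$$

*Proof.* Every list and every $\mathbf h$ is determined by the earlier selections. Under the hypothesis there are at most $m$ selections, each from a list of length at most $m^2$. Let $\mathbf q^1,\mathbf q^2,\dots$ be the selected vectors, and let $\sigma_*=n\ell/(c\Delta_*)$ be the largest value of $\sigma$.

*The total use of one row.* Within a stage, $d_k$ starts at a value of at least $1/m$. By (2.1) it changes only while $d_k\le1$, and then by a factor of at most $e$. So the tests selected in step ii) satisfy $\alpha^2\sum q_k^2\le2\ell$. Including step iii), the stage contributes at most $33\ell^3\sigma^2/c^2$ to $\sum_i(q_k^i)^2$. As $\sigma$ doubles from stage to stage, every possible run has

$$\sum_i(q_k^i)^2\le44\,\ell^3\sigma_*^2/c^2\qquad\text{for all }k.\tag{3.3}$$

*The effect of one reversal.* Fix $\mathbf y$ and $k$, and let $\mathbf y'$ be $\mathbf y$ with entry $k$ negated. Write $P_{\mathbf y}$ for the law of $\mathcal T$ on input $\mathbf y$, and $\mathbb E_i$ for expectation under $P_{\mathbf y}$ given the first $i-1$ selections. With $X_i=(y_k'-y_k)q_k^i/t$, rule (2.2) gives

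$$\Lambda_k:=\ln\frac{P_{\mathbf y'}(\mathcal T)}{P_{\mathbf y}(\mathcal T)}=\sum_i\big(X_i-\ln\mathbb E_ie^{X_i}\big).$$

By (3.3), $\sum_iX_i^2\le V:=176\,\ell^3\sigma_*^2/(ct)^2$. Substituting the parameters gives $25\sqrt{V\ell}\le\rho\le1$. In particular $|X_i|\le1$, so

$$\mathbb E_iX_i\le\ln\mathbb E_ie^{X_i}\le\mathbb E_i(X_i+X_i^2).\tag{3.4}$$

Put $\lambda=\sqrt{\ell/V}$, so that $\lambda|X_i|\le c$. Let $(Z_i)$ be either of the sequences $(X_i)$ and $(-X_i-X_i^2)$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, the process

$$\exp\sum_{i\le j}\big(\lambda(Z_i-\mathbb E_iZ_i)-\lambda^2Z_i^2\big)$$

is a supermartingale. Also $\sum_iZ_i^2\le4V$. Therefore, except with probability $e^{-20\ell}$,

$$\sum_i(Z_i-\mathbb E_iZ_i)\le4\lambda V+20\ell/\lambda=24\sqrt{V\ell}.$$

By (3.4), the first choice of $Z_i$ bounds $\Lambda_k$ by $24\sqrt{V\ell}$, and the second bounds $-\Lambda_k$ by $24\sqrt{V\ell}+V$. Thus $|\Lambda_k|\le\rho$ except with probability $2m^{-20}$.

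*Passing to the conditional law.* Call a pair $(\mathbf y,\mathcal T)$ *bad* if some $|\Lambda_k|$ exceeds $\rho$, or if some selection $\mathbf q$ has $(\mathbf q'-\mathbf q)\cdot(\mathbf y-\mathbf h)>1/4$ for a member $\mathbf q'$ of its list. By (2.2), the latter has probability at most $m^2e^{-25\ell}$ per selection. So a bad pair has probability at most $m^{-5}$. By Markov's inequality, with probability at least $1-m^{-2}$,

$$\theta:=\mathbb P[\text{bad}\mid\mathcal T]\le m^{-3}.$$

Fix such a $\mathcal T$. For any selection $\mathbf q$ and any $\mathbf q'$ in its list, the affine function $\mathbf y\mapsto(\mathbf q'-\mathbf q)\cdot(\mathbf y-\mathbf h)$ is at most $1/4$ with conditional probability at least $1-\theta$. It varies by at most $4m$ over $\{\pm1\}^m$. Its value at $\mathbf v$ is therefore at most $1/4+4m\theta\le1/3$, which proves accuracy.

For the remaining claim we may assume $\eta>0$. Let $\eta_k=\mathbb P[y_k\ne s_k^\circ\mid\mathcal T]$. Every pair that is not bad has $P_{\mathbf y'}(\mathcal T)\ge e^{-\rho}P_{\mathbf y}(\mathcal T)$. Weight this inequality by the probability of the other $m-1$ signs and sum it, first over such $\mathbf y$ with $y_k\neq s_k^\circ$ and then over those with $y_k=s_k^\circ$. This gives

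$$\eta(1-\eta_k)\ge e^{-\rho}(1-\eta)(\eta_k-\theta),\qquad(1-\eta)\eta_k\ge e^{-\rho}\eta(1-\eta_k-\theta).$$

Since $\eta_k-\eta=(1-\eta)\eta_k-\eta(1-\eta_k)$, we get

$$|\eta_k-\eta|\le(e^\rho-1)\eta+\theta\le2\rho\eta+\theta.$$

The claim follows because $s_k^\circ v_k=1-2\eta_k$. $\square$

*Proof. (Theorem 2)* Put

$$\Delta_*=\big\lceil C_1\big(\sqrt{\eta mn}\,\ell^2+n\ell^4\big)\big\rceil.$$

For admissible $\mathbf x$, let $H(\mathbf x)$ be the Hamming distance between $\mathbf s(\mathbf x)$ and $\mathbf s^\circ$. Then $\nu(\mathbf x)$ is a sum of independent indicators, with mean $\eta m+\mu H(\mathbf x)$ and variance at most $\eta m$. There are at most $2m^n$ sign vectors. Bernstein's inequality and a union bound show that, with probability at least $1-1/(4m)$,

$$|\nu(\mathbf x)-\eta m-\mu H(\mathbf x)|\le\Delta_*\qquad\text{for all admissible }\mathbf x.\tag{3.5}$$

We now show that some candidate of the complete method has $\mu H\le\Delta_*$. If $\mu m<\Delta_*$, then $\mathbf z_0$ does.

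Otherwise $\Delta_*\le m$ and $\mu\ge4\gamma$. Choose a multiple $\beta$ of $1/m$ in $[\mu-3\gamma/4,\ \mu-\gamma/4]$, and consider the run with parameters $(\beta,\Delta_*)$. We have $\gamma\le\beta$ and $\mu\le2\beta$. The choice of $\Delta_*$ gives

$$4\rho\eta+2m^{-3}\le\frac{4\Delta_*}{C_1m}+2m^{-3}\le\frac\gamma4.$$

By Lemma 6, the hypotheses of Lemma 5 hold with probability at least $1-m^{-2}$. The run then returns a point with $\mu H\le\Delta_*/2$.

In both cases, (3.5) yields

$$\nu(\hat{\mathbf x})\le\eta m+2\Delta_*,\qquad\nu^*\ge\eta m-\Delta_*.\tag{3.6}$$

The second inequality implies $\eta m\le2\nu^*+O(n\ell^4)$, and hence $\Delta_*=O(\sqrt{\nu^*n}\,\ell^2+n\ell^4)$. Since $\nu(\hat{\mathbf x})\le\nu^*+3\Delta_*$, the error bound follows.

The method makes polynomially many calls to $\mathrm{TESTS}$. To work with finite precision, store the rational exponents of $p_k$ and $d_k$ exactly, and round $\mathbf h$ and $\mathbf f$ to multiples of $m^{-3}$, with $\mathbf f$ rounded upward. All numbers then have polynomial length. The rounding changes $\mathbf q\cdot\mathbf h$ and $\sum_kf_k$ by at most $m^{-2}$, which the slack in the proof of Lemma 5 absorbs. Each draw from (2.2) can be made with total variation error $m^{-10}$. The total failure probability remains below $1/m$. $\square$

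## 4 Some consequences and complements

**Learning with classification noise.** Theorem 2 holds for every matrix, so it applies in particular to a sampled one.

**Corollary 7.** *Draw $m$ points independently from any distribution on $\mathbb Z^n$ under which $\mathbf a\cdot\mathbf x^\circ\ne0$ almost surely. Label each by the sign of $\mathbf a\cdot\mathbf x^\circ$, reversed independently with probability $\eta\le1/2$. In time polynomial in the length of the sample, one can find a homogeneous halfspace whose error probability on a new noisy example is, with probability at least $1-2/m$, at most*

$$\eta+O\Big(\sqrt{\frac{\eta n}m}\,\ell^2+\frac{n\ell^4}m\Big).$$

*Proof.* Conditionally on the points, (3.6) bounds the empirical error $\hat e$ by $\eta+2\Delta_*/m$. The relative deviation inequality of Vapnik and Chervonenkis [6, Section 5.1] states that, with probability at least $1-1/m$, every halfspace has error at most $\hat e+O(\sqrt{\hat en\ell/m}+n\ell/m)$. Combining the two bounds gives the result. $\square$

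Thus $n(\eta+\varepsilon)/\varepsilon^2$ examples, up to logarithmic factors, suffice for error $\eta+\varepsilon$.

**Uniformly random orientations.** When $\eta=1/2$, the input carries no information about $\mathbf x^\circ$. The quantity of interest is then the excess $m^*-m/2$, which is smaller than the error term in (1.1). Its order turns out to depend only on the linear dependencies among the rows.

Let $\tau\in\mathbb R^m$ be the point of least Euclidean norm in the convex hull of the incidence vectors of the row bases of $A$. This is Fujishige's lexicographically optimal base [18], which is computable in polynomial time by submodular minimization [19]. Put

$$\Psi(A)=\sum_k\sqrt{\tau_k}.$$

If $m\ge n$ and every $n$ rows are independent, then $\tau_k=n/m$ and $\Psi(A)=\sqrt{mn}$.

**Theorem 8.** *Let $A$ be an integer matrix without zero rows, let the $y_k$ be independent uniform signs, and suppose there are no mandatory constraints. There is a randomized polynomial-time algorithm whose output $\hat{\mathbf x}$ satisfies*

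$$\frac m2+\frac{\Psi(A)}7\le\mathbb E\big[m-\nu(\hat{\mathbf x})\big]\le\mathbb E\,m^*\le\frac m2+C\,\Psi(A),$$

*where $C$ is an absolute constant.*

*Proof.* By deleting columns, we may assume that $A$ has rank $n$. The point $\tau$ minimizes $\mathbf u\mapsto\tau\cdot\mathbf u$ over the base polytope. So it is a convex combination of bases of minimum $\tau$-weight. By the greedy characterization of such bases, every set $L=\{k:\tau_k\le a\}$ satisfies

$$\operatorname{rank}L=\sum_{k\in L}\tau_k.\tag{4.1}$$

In particular $\tau_k\ge1/m$ for all $k$.

*Upper bound.* For $i\ge0$, let $K_i=\{k:4^{-i-1}<\tau_k\le4^{-i}\}$ and $u_i=2^{-i}|K_i|$. Then $\sum_iu_i\le2\Psi(A)$, and (4.1) gives $\operatorname{rank}K_i\le\sum_{j\ge i}2^{-j}u_j$.

The sign vectors restricted to $K_i$ have VC dimension at most $\operatorname{rank}K_i$. The standard chaining bound [6, Section 3] therefore gives

$$\mathbb E\max_{\mathbf x}\sum_{k\in K_i}y_ks_k(\mathbf x)=O\big(\sqrt{|K_i|\operatorname{rank}K_i}\big).$$

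The upper bound follows by summing over $i$, since

$$\sum_i\sqrt{|K_i|\operatorname{rank}K_i}\le\sum_{i\le j}2^{(i-j)/2}\sqrt{u_iu_j}\le\frac{\sum_iu_i}{1-2^{-1/2}}\le7\Psi(A).$$

*Lower bound.* We rescale the rows in the manner of Barthe [4] and Forster [17]. For a positive diagonal matrix $\Omega$, let $P$ be the orthogonal projection onto the column space of $\Omega^{1/2}A$. Start with $\Omega=I$, and double $\Omega_{kk}$ whenever $P_{kk}<\tau_k/4$.

A doubling multiplies $\det(A^{\mathsf T}\Omega A)$ by $1+P_{kk}$. It therefore lowers

$$\ln\det(A^{\mathsf T}\Omega A)-\sum_k\tau_k\ln\Omega_{kk}$$

by at least $\tau_k(\ln2-1/4)\ge1/(3m)$. This potential is initially polynomial in the input length. It is also nonnegative: by the Cauchy–Binet formula and integrality, the determinant is at least $\prod_{k\in B}\Omega_{kk}$ for every basis $B$. So after polynomially many doublings, $P_{kk}\ge\tau_k/4$ for all $k$.

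Let $\xi_k=y_k|g_k|$, where the $g_k$ are independent standard normal variables. Then $\xi$ is a standard Gaussian vector. Define $\hat{\mathbf x}$ by $\Omega^{1/2}A\hat{\mathbf x}=P\xi$. Inequality $k$ holds exactly when $\xi_k$ and $(P\xi)_k$ have the same sign. Their correlation is $\sqrt{P_{kk}}$, so this has probability

$$\frac12+\frac1\pi\arcsin\sqrt{P_{kk}}\ge\frac12+\frac{\sqrt{\tau_k}}{2\pi}.$$

Summing over $k$ proves the bound. The difference between $2\pi$ and 7 covers the use of polynomial precision. $\square$

Three limitations remain. Theorem 2 needs a common reversal probability, and its additive term makes it uninformative as a ratio when $\nu^*$ is below $n\log^4m$. For $0<\mu\lesssim\sqrt{n/m}\,\log^2m$, neither theorem guarantees a constant fraction of the excess $m^*-m/2$. Finally, Algorithm 1 inverts matrices, has large constants and has not been tested computationally. Whether the matrix-free iterations of [1], combined with a rescaling such as that of [14], can achieve (1.1) is open.
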